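# THE EXACT RATE OF ACTIVE LEARNING OF HALFSPACES UNDER BOUNDED NOISE OF UNKNOWN LEVEL

Claude

*Autonomous unpublished manuscript*

We determine how fast an active learner can learn a halfspace when each label is wrong with probability at most $p<1/2$ (bounded, or Massart, noise). For homogeneous halfspaces in $\mathbb R^{d+1}$, the minimax excess risk after $n$ labels is
$$\Big[2^{-1/d}\big(p^{d/(d+1)}+(1-p)^{d/(d+1)}\big)^{(d+1)/d}\Big]^{n+o(n)}.$$
One learner attains this rate for every $p$ without being told $p$, even when an adversary chooses the noise rates adaptively. Our tool is a "pair potential," a smooth measure of the posterior weight that two distant sets of hypotheses hold simultaneously. We also find the leading constant of the label complexity for a range of confidence levels, and we extend the results to polynomial decision boundaries. The learner is not computationally efficient.

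**1. Introduction.** An active learner chooses which examples are to be labeled. The standard example of what this can achieve is the class of halfspaces under the uniform distribution. There the error of a passive learner falls like $1/n$ in the number $n$ of labels, while that of an active learner falls exponentially [9]. The exponential saving in labels survives *bounded noise*, in which the label of a point $x$ is flipped with an unknown probability $\eta(x)\le p<1/2$ [1, 2, 25].

When the error is exponentially small, the constant in the exponent matters a great deal: losing a factor of two in it replaces the error by its square root. Existing analyses leave this constant undetermined. For the same reason they cannot say whether bounded noise is harder than noise at a constant rate, or whether a learner must pay for not knowing $p$.

This paper answers all three questions. Put $r=1-2p$ and, for $0<\rho\le1$,
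$$E(\rho,r):=-(1+\rho)\ln\frac{(1+r)^{1/(1+\rho)}+(1-r)^{1/(1+\rho)}}{2}.\tag{1.1}$$
This is Gallager's function for the binary symmetric channel [11]. Our main results are as follows.

- There is a learner, given only $n$ and $d$, whose estimate $\hat w$ of the unit normal $w\in\mathbb R^{d+1}$ obeys
$$\mathbb P(\|\hat w-w\|>\varepsilon)\le\varepsilon^{-\rho d}\exp\big(-nE(\rho,r)+O(\sqrt{nd\ln n})\big)\tag{1.2}$$
for all $\varepsilon,\rho\in(0,1]$, all $p$, and all noise bounded by $p$.
- The minimax excess risk is $\exp(-nE(1/d,r)+o(n))$. The lower bound holds already for noise at a known constant rate. Thus neither adversarial noise rates nor ignorance of $p$ changes the exponent.
- We find the number of labels needed for accuracy $\varepsilon$ and confidence $1-\delta$, up to a factor $1+o(1)$, for fixed $\delta$ and for $\delta$ as small as an explicit power of $\varepsilon$.

1.1. *Rates for active learning with bounded noise.* For halfspaces under the uniform distribution, the label complexity is known to be $d(1-2p)^{-2}\ln(1/\varepsilon)$ up to constant and logarithmic factors; Yan and Zhang [25] attain this with an efficient algorithm. Bounds of similar precision are known for general classes [15, 21], and there are learners that adapt to the noise parameters [14, 17]. None of these results identifies the exponent.

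Sharper results exist for a threshold on a line. Horstein's bisection of the posterior [16] has geometrically decreasing expected error when the noise rate is constant and known [24]. The closest predecessor of (1.2) is the algorithm of Burnashev and Zigangirov [5], which Castro and Nowak [7] applied to bounded noise. It is told $p$ and a resolution $\varepsilon$, and it fails with probability at most $\varepsilon^{-1}(1/2+\sqrt{p(1-p)})^n$. This is (1.2) with $d=\rho=1$, for one $\varepsilon$ and one $p$. Optimizing the resolution gives expected error of order $(1/2+\sqrt{p(1-p)})^{n/2}$, which has half the correct exponent. To recover the other half, a bound like (1.2) must hold at all resolutions at once.

Also on the line, Gretta and Price [13] obtain the leading constant of the query complexity for monotone label probabilities when $\ln(1/\delta)=o(\ln(1/\varepsilon))$. Shayevitz and Feder [22] show that a variant of Horstein's scheme reaches capacity without knowing the noise. For finite classes with known noise, Naghshvar, Javidi and Chaudhuri [18] bound the expected number of queries.

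Exponents like (1.1) are familiar from coding with feedback [3, 10, 26]; see [19] for a review and [27] for recent work. In that problem the channel is known and the sender may split the messages in any way. Here the only available splits are hyperplanes, and the channel is chosen by an adversary who knows the target.

1.2. *Controlling pairs of hypotheses.* Bisecting a power of the posterior, as in Zigangirov's feedback codes [26], shrinks a suitable volume at rate $E(\rho,r)$. Small volume does not imply small error, however, because the posterior may consist of two narrow spikes that are far apart.

We therefore work with a sum over pairs of small caps. Pairs of low weight are numerous, and a hyperplane passes near few of them. For a pair of high weight, a hyperplane may cut one cap but can be chosen so that it rarely cuts both, and one uncut cap turns out to be enough. The two caps of a pair may be weighed under different noise levels. This is what makes the learner adaptive.

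Several ingredients come from elsewhere. Progress is measured on pairs of distant hypotheses in Dasgupta's splitting index [8] and by Golovin, Krause and Ray [12]. Our pairs form a well-separated pair cover in the sense of Callahan and Kosaraju [6]. Balancing a query by randomizing between neighboring points appears in [5, 20]. Using the intermediate value theorem to keep a supermartingale from growing is the method of defensive forecasting [23]. The lower bound is the classical sphere-packing argument [3, 10].

The paper is organized as follows. Section 2 sets up the model, Section 3 defines the potential, and Section 4 derives a learner from it. Section 5 states the main theorems, and Section 6 extends them to curved boundaries. The proofs are in Sections 7, 8 and 9.

**2. Notation and introduction to bounded noise.** Let $S$ be the unit sphere of $\mathbb R^{d+1}$, $d\ge1$, and let $\nu$ be the uniform distribution on $S$. Write
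$$B(u,a):=\{w\in S:\|w-u\|\le a\},\qquad \operatorname{sep}(u,v):=\min(\|u-v\|,\|u+v\|)\le\sqrt2.$$
We use three standard volume estimates. For $a\le1$, and for any $N\subset S$ whose points are at least $a$ apart,
$$\nu(B(u,a))\le a^d,\qquad |N|\le(12/a)^d,\qquad |N\cap B(u,Ra)|\le(2R+1)^{d+1}.\tag{2.1}$$
The first holds because a cap of angular radius $\phi\le\pi/2$ has measure at most $\frac12\sin^d\phi$. The other two follow by packing balls of radius $a/2$ into a shell and into a ball.

Fix the budget $n$, and set
$$\Lambda:=10^6n^8,\qquad h:=4^{-n}/(2\Lambda).$$
The target is a vector $w\in S$. In each of $n$ rounds the learner queries a point $q\in S$ and receives a label in $\{-1,+1\}$. It then outputs $\hat w\in S$. The learner may be randomized.

The law of a label may depend on $w$, on $q$, and on all earlier queries and labels, but not otherwise on the learner's coins. The noise is *$p$-bounded* if, conditionally on all of these, the label differs from $\operatorname{sign}\langle w,q\rangle$ with probability at most $p$ whenever $|\langle w,q\rangle|>h$. We always write $r=1-2p$.

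The tolerance $h$ lets this model cover *selective sampling*. There the learner sees an unlimited independent stream of unlabeled points and may request $n$ labels, each flipped with probability $\eta(x)\le p$. We call the distribution of the points *regular* if $x/\|x\|$ has a density with respect to $\nu$ that is bounded above and away from zero. The uniform distribution and nondegenerate centered Gaussians are examples. To query $q$, the learner waits for a point whose direction is within $h$ of $q$ and requests its label. The resulting noise is $p$-bounded.

The *excess risk* of a classifier is its probability of error minus that of the target. It lies between $r$ and $1$ times the probability of disagreeing with the target. For a regular distribution, the excess risk of the halfspace $\hat w$ is therefore within constant factors of $\|\hat w-w\|$.

2.1. *The exponent.* The number $e^{-E(\rho,r)}$ is the power mean of order $1/(1+\rho)$ of $1+r$ and $1-r$. Hence $E$ is nondecreasing in both arguments, it is positive for $r>0$, and $E(\rho,r)\le E(\rho,1)=\rho\ln2$. Moreover, for $\rho\le1$,
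$$e^{-E(\rho,r)}\ge e^{-E(1,r)}=\tfrac12\big(1+\sqrt{1-r^2}\big)\ge(1-r^2)^{1/4}.\tag{2.2}$$
The fraction in (1.1) is at least $1/2$, and it changes by at most $|r-r'|^{1/2}$ when $r$ is replaced by $r'$. Thus
$$|E(\rho,r)-E(\rho,r')|\le4|r-r'|^{1/2}.\tag{2.3}$$

2.2. *Probes and posteriors.* An *environment* consists of a random pair $(w,\xi)$, with $w$ distributed according to $\nu$, and a labeling rule that may also depend on the side information $\xi$. It is $p$-bounded if the noise is $p$-bounded conditionally on $(w,\xi)$. A finite mixture of $p$-bounded environments is again one, since the index of the component can be included in $\xi$.

The noise may depend on the query in a discontinuous way, so we smooth the queries. Fix a finite set $Q=-Q\subset S$ such that every point of $S$ is at distance less than $h$ from $Q$. For $x\in S$, let $\pi_x$ be the distribution on $Q$ proportional to $\max(0,h-\|x-q\|)$. A *probe at $x$* draws $q$ from $\pi_x$ and an independent fair sign $\sigma$, queries $\sigma q$, and multiplies the label by $\sigma$. The product is the *outcome*; $q$ and $\sigma$ are then forgotten.

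Suppose each probe is chosen as a function of the earlier outcomes. After outcomes $y_1,\dots,y_t$, the *posterior* is the unnormalized measure
$$f(A):=2^t\,\mathbb P(w\in A\text{ and the first }t\text{ outcomes are }y_1,\dots,y_t).\tag{2.4}$$
Initially $f=\nu$, and always $f\le2^t\nu$.

If $f(A)>0$, a further probe at $x$ with outcome $y$ multiplies $f(A)$ by $1+y\,b(A,x)$, where
$$b(A,x)=\sum_{q\in Q}\pi_x(q)\,\frac{\mu(A,q)-\mu(A,-q)}2.$$
Here $\mu(A,q)$ is the mean of the next label if $q$ is queried, given $w\in A$ and the outcomes so far. In particular, $b(A,x)$ is continuous and odd in $x$.

If $a\ge2h$ and the environment is $p$-bounded, then
$$|\langle u,x\rangle|>2a\quad\Longrightarrow\quad b(B(u,a),x)\cdot\operatorname{sign}\langle u,x\rangle\ge r.\tag{2.5}$$
Indeed, for $w\in B(u,a)$ and $\|q-x\|<h$, the number $\langle w,q\rangle$ has the sign of $\langle u,x\rangle$ and exceeds $a-h\ge h$ in absolute value.

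**3. The pair potential $\Phi$.** In this section and the next, the learner is given a list of $m\le3n^3$ environments, and it must do well in each without knowing which one it faces. Environment $i$ is $p_i$-bounded with $r_i=1-2p_i>0$, and it comes with a number $\rho_i\in(0,1]$. We write $E_i:=E(\rho_i,r_i)$, and $f_i$ for its posterior. The list will be removed in Section 5. We assume
$$n\ge5,\qquad d\ln n\le n.\tag{3.1}$$
Constants hidden by $O(\cdot)$ are absolute unless we say otherwise.

For each *level* $k=0,\dots,2n$, put $D_k:=2^{-k}$ and $a_k:=D_k/\Lambda\ge2h$. Let $N_k$ be a maximal subset of $S$ with points at least $a_k$ apart, so that the caps $B(u,a_k)$, $u\in N_k$, cover $S$.

A *link* is a tuple $\ell=(i,j,k,u,u',s)$ with $i,j\le m$, $u,u'\in N_k$ and $s=\pm1$, such that
$$\|u-su'\|\le3D_k,\qquad\text{and}\qquad\operatorname{sep}(u,u')\ge D_k/2\ \text{ if }k<2n.\tag{3.2}$$
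Its caps are $B:=B(u,a_k)$ and $B':=B(u',a_k)$. Links with $s=-1$ are needed because two halfspaces can have almost the same boundary and opposite orientations.

To each link we attach the numbers
$$\alpha:=\frac{E_j}{E_i+E_j},\qquad\alpha':=1-\alpha,\qquad\bar E:=\alpha E_i+\alpha'E_j=2\alpha E_i=2\alpha'E_j,$$
$$\bar\rho:=\begin{cases}\alpha\rho_i+\alpha'\rho_j,&s=+1,\\0,&s=-1,\end{cases}\qquad\gamma:=\frac1{1+\bar\rho}.$$
The *weight* of the link after $t$ probes is
$$G_\ell:=D_k^{d\bar\rho}\,e^{t\bar E}\,f_i(B)^{\alpha}f_j(B')^{\alpha'}.$$
With $\lambda:=\frac12\sqrt{(d\ln n)/n}$, the *pair potential* is
$$\Phi:=\sum_\ell\min\big(G_\ell^{\gamma},G_\ell^{\lambda}\big).\tag{3.3}$$
A link is *light* if $G_\ell\le1$ and *heavy* otherwise. Since $\lambda\le1/2\le\gamma$, a light link contributes $G_\ell^\gamma$ and a heavy link contributes $G_\ell^\lambda$. A link of weight zero keeps weight zero, and we ignore it.

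PROPOSITION 3.1 (Properties of the pair potential).

1. *Initially $\Phi\le n^{O(d)}$. At all times $t\le n$, every link of level $2n$ is light.*
2. *A probe at $x$ with outcome $y$ multiplies $G_\ell$ by a factor $R_y\le4$. Moreover,*
$$\tfrac12(R_+^{\gamma}+R_-^{\gamma})\le1\qquad\text{if }|\langle u,x\rangle|>4D_k,\tag{3.4}$$
$$\tfrac12(R_+^{\lambda}+R_-^{\lambda})\le e^{\lambda^2}\qquad\text{if }\max(|\langle u,x\rangle|,|\langle u',x\rangle|)>2a_k.\tag{3.5}$$
3. *After $n$ probes, put*
$$T_i(k):=(\Phi+\Phi^{1/\lambda})\,2^{kd\rho_i}e^{-nE_i}.$$
*If $0\le k\le2n$ and the Borel sets $A,A'\subset S$ are at distance at least $2^{-k}$, then for all $i$ and $j$, either $f_i(A)\le T_i(k)$ or $f_j(A')\le T_j(k)$.*

The proof is in Section 7. By property 3, a small potential prevents two distant sets from both remaining plausible, even under different noise levels.

**4. Derivation of the learner.** Property 2 controls the average of $\Phi$ over the two outcomes, apart from the links that lie too close to the probe's hyperplane. To make those links negligible, we look for the probe on a random great circle.

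LEMMA 4.1 (A random circle rarely cuts twice). *Let $\Gamma$ be a uniformly random great circle of $S$, let $u\ne\pm v$ be points of $S$, and let $\beta>0$. The probability that some $x\in\Gamma$ satisfies*
$$\max(|\langle u,x\rangle|,|\langle v,x\rangle|)\le\beta\operatorname{sep}(u,v)$$
*is at most $12d\beta^{2/3}$.*

Every great circle contains a probe for which the two outcomes lead to the same potential. For that probe, a bound on the average is a bound on both outcomes.

LEMMA 4.2 (The potential grows slowly). *There is a number $M\le n^{O(d)}$ with the following property. At every time $t<n$ there is a probe after which, for either outcome, the new potential $\Phi'$ satisfies*
$$\Phi'+M\le e^{\lambda^2+1/n}(\Phi+M).$$

It remains to choose one estimate that serves all environments and all resolutions.

LEMMA 4.3 (A common estimate). *After $n$ probes there is a point $z\in\mathbb R^{d+1}$ such that, for all $i$ and all $0\le k\le2n$,*
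$$f_i(\{w:\|w-z\|_\infty>2^{-k}\})\le2(d+1)T_i(k).$$

Figure 1 puts these steps together.

> 1. **Input:** the budget $n$ and the $m$ environments, with their numbers $r_i$ and $\rho_i$.
> 2. **Initialize:** $f_i=\nu$ for all $i$.
> 3. **Repeat $n$ times:**
>    (a) Choose $x\in S$ to minimize the larger of the two values that $\Phi$ can take after a probe at $x$.
>    (b) Probe at $x$ and update every $f_i$.
> 4. **Output:** a point $\hat w\in Q$ nearest to the point $z$ of Lemma 4.3.

FIG. 1. *The learner for a finite list of environments.*

PROPOSITION 4.1 (Guarantee for a finite list). *There is an absolute constant $C_0$ such that, in each environment $i$ and for each $0\le k\le2n$, the learner of Figure 1 satisfies*
$$\mathbb P\big(\|\hat w-w\|>4\sqrt d\,2^{-k}\big)\le2^{kd\rho_i}\exp\big(-nE_i+C_0\sqrt{nd\ln n}\big).$$

**5. Convergence of the learner.** Proposition 4.1 holds for every list of environments. The minimax theorem turns this into a single randomized learner that needs no list, and a random rotation removes the assumption that the target is uniform. The proofs for this section and the preceding one are in Section 8.

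THEOREM 5.1 (Convergence rate). *There is an absolute constant $C$ with the following property. For all $n\ge2$ and $d\ge1$ there is a learner such that, for every target $w\in S$, every $p\in[0,1/2)$, every $p$-bounded noise, and all $\varepsilon,\rho\in(0,1]$,*
$$\mathbb P(\|\hat w-w\|>\varepsilon)\le\varepsilon^{-\rho d}\exp\big(-nE(\rho,r)+C\sqrt{nd\ln n}\big).\tag{5.1}$$

Integrating (5.1) bounds every moment of the error of order at most $d$. For fixed $d$, none of the resulting exponents can be improved.

THEOREM 5.2 (Matching lower bound). *Let $w$ be uniform on $S$, and let each label be flipped independently with probability exactly $p$. Every learner, even one that knows $p$, satisfies*
$$\mathbb E\|\hat w-w\|^{\rho d}\ge\frac{e^{-nE(\rho,r)}}{4(n+1)}\qquad\text{for all }\rho\in(0,1].$$

We now return to selective sampling. Fix $d$, $p$ and a regular distribution; the constants in the next two corollaries may depend on them. Let $\mathcal R_n$ be the minimax expected excess risk. Here the infimum is over learners that request $n$ labels and output any classifier, and the supremum is over targets $w$ and noise functions $\eta\le p$.

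COROLLARY 5.1 (Minimax excess risk). *For $0\le p<1/2$,*
$$-nE(1/d,r)-O(\ln n)\le\ln\mathcal R_n\le-nE(1/d,r)+O(\sqrt{n\ln n}).$$
*The upper bound is attained by a learner that knows neither $p$ nor the distribution.*

Let $n^*(\varepsilon,\delta)$ be the least budget with which some learner has excess risk at most $\varepsilon$ with probability at least $1-\delta$, for all $w$ and all $\eta\le p$. Write $\mathrm{KL}(\tau\|p)$ for the relative entropy between the Bernoulli distributions with means $\tau$ and $p$.

COROLLARY 5.2 (Label complexity). *Let $0<p<1/2$ and let $\varepsilon\to0$.*

1. *For fixed $\delta\in(0,1)$,*
$$n^*(\varepsilon,\delta)\sim\frac{d\ln(1/\varepsilon)}{\mathrm{KL}(p\|\frac12)}.$$
2. *Fix $\tau$ with $p<\tau\le\sqrt p/(\sqrt p+\sqrt{1-p})$, and put $\kappa:=\mathrm{KL}(\tau\|p)/\mathrm{KL}(\tau\|\frac12)$. Then*
$$n^*(\varepsilon,\varepsilon^{\kappa d})\sim\frac{d\ln(1/\varepsilon)}{\mathrm{KL}(\tau\|\frac12)}.$$

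For example, take halfspaces in $\mathbb R^3$ and $p=0.1$. The best error achievable with fixed confidence is about $e^{-0.184n}$, and the best expected error is about $e^{-0.140n}$. The learner of Theorem 5.1 achieves both.

**6. Curved decision boundaries.** The method does not depend on the symmetry of the sphere. We illustrate this with a parametric version of the boundary fragments studied in [7].

Let $\varphi_1,\dots,\varphi_d$ be linearly independent polynomials on $[0,1]^K$, with $\varphi_1$ constant and $\sum_l|\varphi_l|\le1/2$. For $\theta\in[-1,1]^d$ put $g_\theta:=\sum_l\theta_l\varphi_l$. The classifier with parameter $\theta$ labels $(z,v)\in[0,1]^K\times[-1,1]$ by $\operatorname{sign}(v-g_\theta(z))$. The learner may query any point, each label is wrong with conditional probability at most $p$, and risk is measured under the uniform distribution.

THEOREM 6.1 (Polynomial boundaries). *For this class, Theorem 5.1 holds with $\|\hat\theta-\theta\|$ in place of $\|\hat w-w\|$, and with a constant $C$ that depends on the polynomials. Theorem 5.2 holds with $\theta$ uniform on $[-1,1]^d$. Corollaries 5.1 and 5.2 hold with the same formulas.*

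Thus the exponent depends on the family of boundaries only through its number of parameters. The proof is in Section 9.

**7. Proof of Proposition 3.1.** By (2.1), a point of $N_k$ occurs as $u$ in at most
$$M_1:=2m^2(6\Lambda+1)^{d+1}\le n^{O(d)}\tag{7.1}$$
links of level $k$, and likewise as $u'$. Also, each point of $S$ lies in at most $3^{d+1}$ caps of level $k$.

*Property 1.* The exponents $\gamma\bar\rho$, $\gamma\alpha$ and $\gamma\alpha'$ sum to one. At time zero the weighted arithmetic-geometric mean inequality therefore gives $G_\ell^\gamma\le D_k^d+f_i(B)+f_j(B')$. The $f_i$ are then probability measures, and $|N_k|D_k^d\le(12\Lambda)^d$. Hence
$$\Phi\le(2n+1)M_1\big((12\Lambda)^d+2\cdot3^{d+1}\big)\le n^{O(d)}.$$
For a link of level $2n$, the bounds $f_i,f_j\le2^t\nu$ and $\bar E\le\ln2$ give $G_\ell\le4^ta_{2n}^d\le1$.

*Property 2.* Let $b=b(B,x)$ be computed in environment $i$, and $b'=b(B',x)$ in environment $j$. Then
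$$R_y=e^{\bar E}(1+yb)^{\alpha}(1+yb')^{\alpha'}\le4.$$

We first prove (3.5). Suppose $|\langle u,x\rangle|>2a_k$; the other case is symmetric. Then $|b|\ge r_i$ by (2.5). Since $\bar E=2\alpha E_i$, (2.2) yields
$$R_+R_-\le\big[e^{4E_i}(1-r_i^2)\big]^{\alpha}\le1.$$
If both factors are at most $1$, there is nothing to prove. Otherwise the larger factor $R$ lies in $(1,4]$ and the smaller is at most $1/R$. So the left side of (3.5) is at most $\cosh(\lambda\ln4)\le e^{\lambda^2}$.

Now suppose $|\langle u,x\rangle|>4D_k$. By (3.2), $s\langle u',x\rangle$ has the same sign as $\langle u,x\rangle$ and exceeds $D_k\ge2a_k$ in absolute value. By (2.5), we have $|b|\ge r_i$ and $|b'|\ge r_j$, and $bb'$ has sign $s$.

If $s=+1$, the numbers $\gamma\alpha(1+\rho_i)$ and $\gamma\alpha'(1+\rho_j)$ sum to one. Hölder's inequality gives
$$\frac12\sum_y(1+yb)^{\gamma\alpha}(1+yb')^{\gamma\alpha'}\le\Big[\frac12\sum_y(1+yb)^{\frac1{1+\rho_i}}\Big]^{\gamma\alpha(1+\rho_i)}\Big[\frac12\sum_y(1+yb')^{\frac1{1+\rho_j}}\Big]^{\gamma\alpha'(1+\rho_j)}.$$
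The right side equals $\exp(-\gamma\alpha E(\rho_i,|b|)-\gamma\alpha'E(\rho_j,|b'|))\le e^{-\gamma\bar E}$. This proves (3.4) for $s=+1$.

If $s=-1$, then $\gamma=1$, and we may assume $b\ge r_i$ and $b'\le-r_j$. Consider the distributions $P(y):=(1+yb)/2$ and $P'(y):=(1+yb')/2$, and put $Z:=\sum_yP(y)^\alpha P'(y)^{\alpha'}$. We must show $Z\le e^{-\bar E}$, so assume $Z>0$. The distribution $V:=P^\alpha P'^{\alpha'}/Z$ satisfies
$$-\ln Z=\alpha\,\mathrm{KL}(V\|P)+\alpha'\,\mathrm{KL}(V\|P').$$
If $V(1)\le1/2$, then, since $P(1)>1/2$,
$$\mathrm{KL}(V\|P)\ge\mathrm{KL}(\tfrac12\|P(1))=-\tfrac12\ln(1-b^2)\ge2E_i$$
by (2.2). Thus $-\ln Z\ge2\alpha E_i=\bar E$. If $V(1)>1/2$, the same argument applied to $P'$ gives $-\ln Z\ge2\alpha'E_j=\bar E$.

*Property 3.* Since $\gamma\le1$, the weights of the light links sum to at most $\Phi$. The weights of the heavy links sum to at most $\Phi^{1/\lambda}$. Thus
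$$\sum_\ell G_\ell\le\Phi+\Phi^{1/\lambda}.\tag{7.2}$$

Fix $i$ and $j$. Let $\mathcal L$ be the set of links with these indices that have $s=-1$ or have level at most $k$. We claim that the products $B\times B'$ of the links in $\mathcal L$ cover $A\times A'$.

Given $(w,w')\in A\times A'$, choose $s$ with $\operatorname{sep}(w,w')=\|w-sw'\|$. Let $k'$ be the level with $D_{k'}\le\operatorname{sep}(w,w')<2D_{k'}$, or let $k'=2n$ if $\operatorname{sep}(w,w')<D_{2n}$. Choose $u,u'\in N_{k'}$ within $a_{k'}$ of $w,w'$. Since $2a_{k'}\le D_{k'}/2$, condition (3.2) holds. If $s=+1$, then $\operatorname{sep}(w,w')\ge2^{-k}$, so $k'\le k$. This proves the claim.

It follows that
$$f_i(A)f_j(A')\le\sum_{\mathcal L}f_i(A\cap B)f_j(A'\cap B')\le f_i(A)^{\alpha'}f_j(A')^{\alpha}\sum_{\mathcal L}f_i(B)^\alpha f_j(B')^{\alpha'}.$$
Each term of the last sum is at most $G_\ell\,2^{kd(\alpha\rho_i+\alpha'\rho_j)}e^{-n\bar E}$. If $f_i(A)$ and $f_j(A')$ are positive, we divide and apply (7.2) to obtain
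$$f_i(A)^\alpha f_j(A')^{\alpha'}\le T_i(k)^\alpha\,T_j(k)^{\alpha'}.$$
So the two masses cannot both exceed their thresholds. □

**8. Convergence proofs.**

PROOF OF LEMMA 4.1. Let $e_1$ and $e_2$ be the unit vectors in the directions of $u+v$ and $u-v$. They are orthogonal, and any $x$ as in the statement has $|\langle e_1,x\rangle|\le2\beta$ and $|\langle e_2,x\rangle|\le2\beta$.

Realize $\Gamma$ as the unit circle in the column span of a $(d+1)\times2$ standard Gaussian matrix $\mathbf Z$. Then $\mathbf Z_0:=(e_1\ e_2)^T\mathbf Z$ is a $2\times2$ standard Gaussian matrix. By Markov's inequality, $\|\mathbf Z\|_F\le\beta^{-1/3}$ except with probability $2(d+1)\beta^{2/3}$.

Suppose that this bound holds and that $x$ exists. Write $x=\mathbf Zc/\|\mathbf Zc\|$ with $\|c\|=1$. Then $\|\mathbf Z_0c\|\le2\sqrt2\,\beta^{2/3}$. One coordinate of $c$ has absolute value at least $1/\sqrt2$, so one column of $\mathbf Z_0$ lies within $4\beta^{2/3}$ of the line spanned by the other. For each column this distance is the absolute value of a standard normal variable, so this event has probability at most $8\beta^{2/3}$. The total is at most $(2d+10)\beta^{2/3}\le12d\beta^{2/3}$. □

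PROOF OF LEMMA 4.2. Put
$$\zeta:=\frac1{256n^4},\qquad M_2:=2(2\Lambda^2+1)^{d+1}M_1,\qquad M:=M_2/\zeta\le n^{O(d)}.$$
We apply Lemma 4.1 only with $\beta=4/\Lambda$. Since $d\le n$, its bound is then at most $\zeta$.

Let $\Phi_y(x)$ be the potential after a probe at $x$ with outcome $y$. It is continuous in $x$, and $\Phi_+(-x)=\Phi_-(x)$. Hence every great circle contains a point at which $\Phi_+=\Phi_-$.

Let $g_\ell$ be the present contribution of link $\ell$ to $\Phi$. For a great circle $\Gamma$, define two kinds of exceptional mass.

- $H(\Gamma)$ is the sum of $g_\ell$ over the heavy links for which some $x\in\Gamma$ violates the hypothesis of (3.5).
- $L_k(\Gamma)$ is the maximum, over $x\in\Gamma$, of the sum of $g_\ell$ over the light links of level $k$ with $|\langle u,x\rangle|\le4D_k$.

After the probe, a link that is now light contributes at most $g_\ell R_y^\gamma$, and a link that is now heavy contributes at most $g_\ell R_y^\lambda$. Both quantities are at most $4g_\ell$. By (3.4) and (3.5), every $x\in\Gamma$ satisfies
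$$\tfrac12\big(\Phi_+(x)+\Phi_-(x)\big)\le e^{\lambda^2}\Phi+4H(\Gamma)+4\sum_{k=0}^{2n}L_k(\Gamma).\tag{8.1}$$

Now let $\Gamma$ be uniformly random. By property 1, a heavy link has level $k<2n$, so $\operatorname{sep}(u,u')\ge D_k/2$ and $2a_k\le\beta\operatorname{sep}(u,u')$. Lemma 4.1 gives $\mathbb EH\le\zeta\Phi$.

Next, $L_k^2$ is at most the sum of $g_\ell g_{\tilde\ell}$ over ordered pairs of light links of level $k$ for which some $x\in\Gamma$ has both $|\langle u,x\rangle|\le4D_k$ and $|\langle\tilde u,x\rangle|\le4D_k$. If $\operatorname{sep}(u,\tilde u)\ge\Lambda D_k$, this has probability at most $\zeta$ by Lemma 4.1. For fixed $\ell$, (2.1) and (7.1) show that at most $M_2$ links $\tilde\ell$ have $\operatorname{sep}(u,\tilde u)<\Lambda D_k=\Lambda^2a_k$, and each of them has $g_{\tilde\ell}\le1$. Therefore
$$(\mathbb EL_k)^2\le\mathbb EL_k^2\le\zeta\Phi^2+M_2\Phi\le\zeta(\Phi+M)^2.$$
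Combining the two estimates,
$$\mathbb E\Big[4H+4\sum_kL_k\Big]\le\big(4\zeta+12n\sqrt\zeta\big)(\Phi+M)\le\frac{\Phi+M}n.$$

Choose a circle on which the bracket is at most its mean, and a point $x$ on it with $\Phi_+(x)=\Phi_-(x)$. By (8.1), for both outcomes,
$$\Phi_y(x)+M\le(e^{\lambda^2}+1/n)(\Phi+M)\le e^{\lambda^2+1/n}(\Phi+M).\qquad\square$$

PROOF OF LEMMA 4.3. Fix a coordinate $l$, and put
$$U_{ik}:=\sup\{v:f_i(w_l\ge v)>T_i(k)\},\qquad V_{ik}:=\inf\{v:f_i(w_l\le v)>T_i(k)\}.$$
Here $U_{ik}\in[-\infty,1]$ and $V_{ik}\in[-1,\infty]$. We claim that $U_{ik}-V_{jk'}\le2^{-k''}$, where $k'':=\min(k,k')$.

Otherwise there are $v$ and $v'$ with $v-v'\ge2^{-k''}$ such that
$$f_i(w_l\ge v)>T_i(k)\ge T_i(k''),\qquad f_j(w_l\le v')>T_j(k')\ge T_j(k'').$$
This contradicts property 3.

By the claim, there is a real number $z_l$ with
$$\max_{i,k}\big(U_{ik}-2^{-k}\big)\le z_l\le\min_{i,k}\big(V_{ik}+2^{-k}\big).$$
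Then $f_i(w_l>z_l+2^{-k})\le f_i(w_l>U_{ik})\le T_i(k)$, and likewise $f_i(w_l<z_l-2^{-k})\le T_i(k)$. Summing over the $d+1$ coordinates proves the lemma. □

PROOF OF PROPOSITION 4.1. By property 1 and Lemma 4.2, every sequence of outcomes ends with
$$\Phi\le e^{n\lambda^2+1}n^{O(d)}=n^{O(d)}.$$
Hence $2(d+1)(\Phi+\Phi^{1/\lambda})\le\exp(C_0\sqrt{nd\ln n})$ for an absolute constant $C_0$.

Some point of $Q$ lies within $h$ of $w$, so $\|\hat w-w\|\le2\|z-w\|+h$. If $\|z-w\|_\infty\le2^{-k}$, this is at most $4\sqrt d\,2^{-k}$. By Lemma 4.3, the $f_i$-measure of $\{w:\|\hat w-w\|>4\sqrt d\,2^{-k}\}$ obeys the stated bound for every sequence of outcomes. By (2.4), the probability in question is the average of this measure over the $2^n$ sequences. □

PROOF OF THEOREM 5.1. Since $nE(\rho,r)\le n\ln2$, inequality (5.1) is trivial for $C\ge2$ unless (3.1) holds. So assume (3.1).

*Removing the list.* Let $\mathcal S$ be the finite set of deterministic learners whose queries and output lie in $Q$. A *test* is a triple $(r,\rho,k)$ with $r,\rho\in\{1/n,2/n,\dots,1\}$ and $k\in\{0,\dots,2n\}$. There are at most $3n^3$ tests. To a test and a $\frac{1-r}2$-bounded environment we attach the vector in $\mathbb R^{\mathcal S}$ whose coordinate for a given learner is
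$$\frac{\mathbb P(\|\hat w-w\|>4\sqrt d\,2^{-k})}{2^{kd\rho}\exp(-nE(\rho,r)+C_0\sqrt{nd\ln n})}.\tag{8.2}$$
Let $\mathcal C$ be the convex hull of all these vectors.

Take any point of $\mathcal C$. By mixing environments that belong to the same test, we can write it as a convex combination with at most one environment for each test. Apply Proposition 4.1 to this list. The learner of Figure 1 is a mixture of members of $\mathcal S$, and it makes every ratio (8.2) on the list at most $1$. So our point has a coordinate that is at most $1$.

Thus $\mathcal C$ is disjoint from the open orthant in which all coordinates exceed $1$. A separating hyperplane has a nonnegative normal, which we scale to a probability vector on $\mathcal S$. This vector defines a randomized learner for which (8.2) is at most $1$ for every test and every corresponding environment.

*Removing the prior.* Draw a uniformly random orthogonal matrix $O$. Run the learner just obtained, but replace each query $q$ by $Oq$ and the output $\hat w$ by $O\hat w$. If the target $w$ is fixed and the noise is $p$-bounded, the inner learner faces a $p$-bounded environment with uniform target $O^{-1}w$ and side information $O$. So the same bounds hold for every fixed target.

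*Rounding the parameters.* Let $p$, $\rho$ and $\varepsilon$ be given. Since $E(\rho,r)\le\rho\ln2$, we may assume $\varepsilon^d>2^{-n}$. Round $\rho$ up and $r$ down to multiples $\rho'$ and $r'$ of $1/n$. The noise is then $\frac{1-r'}2$-bounded, and by (2.3) and monotonicity,
$$nE(\rho',r')\ge nE(\rho,r)-4\sqrt n.$$
If $r'=0$, this shows that (5.1) is trivial for large $C$.

Otherwise let $k$ be the least integer with $4\sqrt d\,2^{-k}\le\varepsilon$. Then $2^k<8\sqrt d/\varepsilon\le4^n$, so $(r',\rho',k)$ is a test, and
$$2^{kd\rho'}\le(8\sqrt d)^d\,\varepsilon^{-\rho d}\,\varepsilon^{-d/n}\le2(8\sqrt d)^d\,\varepsilon^{-\rho d}.$$
By (3.1), $d\ln(8\sqrt d)=O(d\ln n)=O(\sqrt{nd\ln n})$. The bound for this test now gives (5.1). □

PROOF OF THEOREM 5.2. Condition on the learner's coins, and let $F$ be the number of flipped labels. Given $w$, different patterns of flips produce different sequences of labels. So given $w$ and $F=k$, each of the $2^n$ sequences has probability at most $1/\binom nk$. Each sequence determines $\hat w$, so (2.1) gives
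$$\mathbb P(\|\hat w-w\|\le\varepsilon\mid F=k)\le2^n\varepsilon^d\Big/\binom nk.\tag{8.3}$$

Given $F=k$, we therefore have $\|\hat w-w\|^d>2^{-n-1}\binom nk$ with probability at least $1/2$. Put $v_k:=\binom nk\big(p^k(1-p)^{n-k}\big)^{1/(1+\rho)}$. By the power mean inequality,
$$\mathbb E\|\hat w-w\|^{\rho d}\ge\frac{2^{-n\rho}}4\sum_{k=0}^nv_k^{1+\rho}\ge\frac{2^{-n\rho}}{4(n+1)^\rho}\Big(\sum_{k=0}^nv_k\Big)^{1+\rho}.$$
The binomial theorem and (1.1) show that $2^{-n\rho}(\sum_kv_k)^{1+\rho}=e^{-nE(\rho,r)}$. □

PROOF OF COROLLARY 5.1. Let $A\ge2^{-n}$ be the exponential factor in (5.1). Since $\|\hat w-w\|\le2$,
$$\mathbb E\|\hat w-w\|^{\rho d}\le\int_0^1\min(1,A/v)\,dv+2^dA\le(1+n+2^d)A.$$
Taking $\rho=1/d$, and implementing the queries as in Section 2, gives the upper bound.

For the lower bound, take $\eta\equiv p$ and count the unlabeled points among the learner's coins. Replace the learner's classifier by a halfspace $\hat w$ that disagrees with it least. This at most doubles its disagreement with the target. So the excess risk of the original classifier is at least a constant times $\|\hat w-w\|$. Now apply Theorem 5.2 with $\rho=1/d$. □

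PROOF OF COROLLARY 5.2. Put $L:=d\ln(1/\varepsilon)$. Passing between excess risk and $\|\hat w-w\|$, as in the preceding proof, changes $L$ by $O(1)$. Fix $c\in(0,1)$.

We begin with part 2. There is a $\rho\in(0,1]$ such that
$$\tau=\frac{p^{1/(1+\rho)}}{p^{1/(1+\rho)}+(1-p)^{1/(1+\rho)}}.$$
Substituting this into the relative entropies gives
$$E(\rho,r)=\mathrm{KL}(\tau\|p)+\rho\,\mathrm{KL}(\tau\|\tfrac12)=(\kappa+\rho)\,\mathrm{KL}(\tau\|\tfrac12).$$
For $n=\lceil(1+c)L/\mathrm{KL}(\tau\|\frac12)\rceil$, the right side of (5.1) is $\exp(-\kappa L-c(\kappa+\rho)L+o(L))$. This is eventually smaller than $\varepsilon^{\kappa d}=e^{-\kappa L}$.

For $n=\lfloor(1-c)L/\mathrm{KL}(\tau\|\frac12)\rfloor$ and $k=\lceil\tau n\rceil$, Stirling's formula shows that the right side of (8.3) is $e^{-cL+o(L)}$. It also shows that $\mathbb P(F=k)=e^{-(1-c)\kappa L+o(L)}$. So every learner eventually fails with probability greater than $e^{-\kappa L}$. Smaller budgets do no better, since labels can be ignored. As $c$ was arbitrary, part 2 follows.

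The upper bound in part 1 follows from part 2 by letting $\tau$ decrease to $p$. For the lower bound, take $n=\lfloor(1-c)L/\mathrm{KL}(p\|\frac12)\rfloor$. With probability tending to one, $|F-pn|\le n^{2/3}$. Uniformly over those values of $F$, the right side of (8.3) is $e^{-cL+o(L)}$. So the probability of success tends to zero. □

**9. Proof of Theorem 6.1.** Constants in this section depend on the polynomials. By enlarging $C$, we may assume that $n$ is large.

Put $w(\theta):=(1,-\theta)/\sqrt{1+\|\theta\|^2}\in S$. This is a bi-Lipschitz map of $[-1,1]^d$ onto a set $W\subset S$, and
$$\|w+w'\|\ge2/\sqrt{d+1}\qquad\text{for }w,w'\in W.\tag{9.1}$$
The vector $\varphi(z):=(\varphi_1(z),\dots,\varphi_d(z))$ never vanishes. Let $\hat\varphi(z):=\varphi(z)/\|\varphi(z)\|$, and let $\Gamma(z)$ be the great circle of points $(\cos t,\ \hat\varphi(z)\sin t)$. The union $X$ of these circles is compact, and $X=-X$.

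Every point of $X$ can be queried. For $x$ a positive multiple of $(v,\varphi(z))$, the sign of $\langle w(\theta),x\rangle$ is the sign of $v-g_\theta(z)$, which does not change when $v$ is clipped to $[-1,1]$. For $x=(1,0,\dots,0)$ we take $v=1$. The remaining points of $X$ are negatives of these, and we query them by reversing the label.

We next prove a substitute for Lemma 4.1, with $\Gamma=\Gamma(z)$ and $z$ uniform on $[0,1]^K$. Suppose that some point of $\Gamma(z)$ satisfies the inequality of that lemma for $w(\theta)$ and $w(\theta')$. Then, for some $t$,
$$|\cos t-\langle\theta,\hat\varphi(z)\rangle\sin t|=O(\beta\|\theta-\theta'\|),$$
and the same bound holds with $\theta'$ on the left. For small $\beta$ this forces $|\sin t|$ to exceed a positive constant. Subtracting the two relations gives
$$|g_\theta(z)-g_{\theta'}(z)|=O(\beta\|\theta-\theta'\|)=O(\beta)\sup|g_\theta-g_{\theta'}|,$$
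where the last step uses linear independence.

The inequality of Brudnyi and Ganzburg [4] states that a polynomial $g$ of degree at most $J\ge1$ satisfies
$$\sup_{[0,1]^K}|g|\le(4K/|\Omega|)^J\sup_\Omega|g|$$
for every measurable $\Omega\subset[0,1]^K$ of volume $|\Omega|>0$. Hence the event in question has probability $O(\beta^{1/J})$. We now take $\Lambda$ to be a large enough fixed power of $n$ that this is at most $\zeta$ for $\beta=4/\Lambda$, and we define $h$ from $\Lambda$ as before. This is the only consequence of Lemma 4.1 that Lemma 4.2 needs.

We repeat the construction with the following changes.

- Probes lie in $X$, and $Q$ is a finite symmetric subset of $X$ at distance less than $h$ from each point of $X$.
- The output is chosen from a finite $h$-net of $W$.
- Each $N_k$ is a maximal $a_k$-separated subset of $W$. The packing bounds in (2.1) still apply.
- The target of an environment may have any distribution on $W$.
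- The condition $\operatorname{sep}(u,u')\ge D_k/2$ in (3.2) is imposed at level $2n$ as well.

Uniformity of the target was used only to show that links of level $2n$ are light. That fact served only to ensure that heavy links have $\operatorname{sep}(u,u')\ge D_k/2$, which now holds by definition. The links we have dropped were used only in property 3, to cover pairs with $\|w+w'\|<4^{-n}$. By (9.1) there are no such pairs.

Proposition 4.1 and the minimax argument therefore go through. No rotation is needed, since a fixed target is now an environment. Rounding the parameters as before, and passing from $w$ to $\theta$, gives (5.1).

Finally, a ball of radius $\varepsilon$ has probability at most $\varepsilon^d$ under the uniform distribution on $[-1,1]^d$. So (8.3) and Theorem 5.2 hold. Two classifiers disagree with probability $\frac12\int|g_\theta-g_{\theta'}|$, which is within constant factors of $\|\theta-\theta'\|$. The proofs of the two corollaries then apply without change. □

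**10. Conclusions.** We have found the exponential rate of active learning under bounded noise, for halfspaces in every dimension and for polynomial boundaries. The rate is set by a counting bound that ignores the geometry of the queries and assumes a known, constant noise rate. The pair potential shows that this bound can be reached with hyperplane queries alone, against adaptively chosen noise rates, and with no knowledge of their maximum.

10.1. *Open problems.* Our learner is obtained from the minimax theorem, and its potential has exponentially many terms. We do not know whether a polynomial-time learner can reach the same exponent under bounded noise.

Corollary 5.2 does not cover arbitrarily small $\delta$, because the proof uses $\rho\le1$ through (2.2). For very small $\delta$, Berlekamp's bound for three messages [3] shows that the counting bound cannot be attained. The exact label complexity in that range, and whether it can be reached without knowing $p$, are not settled here.

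Lastly, the remainder terms in Corollary 5.1 have orders $\ln n$ and $\sqrt{n\ln n}$. Any cost of adversarial or unknown noise rates must lie in this gap.
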